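# A CORRECTED CONVERGENCE THEOREM FOR NESTED PARTITIONS VIA STEP COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof, from first principles, of a corrected form of the global convergence theorem of Ólafsson and Shi (1999) for the nested partitions method on a finite set with a unique optimum. A correction is needed because the printed statement is false. The method converges with probability one if, in every region, the correct move is at least as likely as each other move, and strictly more likely at the optimum. The proof counts forward and backward steps along a path of the partition tree. It uses no stationary distribution, ergodic theorem, reversibility or irreducibility. We also prove the sample size bound of the same paper directly, for uniform sampling and regenerative cycles with an exponential moment.

## 1 INTRODUCTION

Many design problems ask for the best of finitely many alternatives whose performance can only be observed through simulation. One approach is to let noisy comparisons drive a random search and to report the alternative visited most often (Andradóttir, 1995). The *nested partitions* (NP) method (Shi and Ólafsson, 2000a,b) runs such a search on a tree of subsets. Ólafsson and Shi (1999), hereafter OS, state as their Theorem 1 that it converges under a pairwise ordinal condition, and their Theorem 5 bounds the sampling effort. Related work treats stopping rules (Ólafsson and Shi, 1998) and the use of ranking-and-selection to control the probability of a correct move (Ólafsson, 1999). Wu (2021) corrects two other NP results, on the expected number of iterations.

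The established convergence argument regards the search as an irreducible Markov chain. It takes the stationary distribution, relates it to visit counts by the ergodic theorem, and uses reversibility to compare products of transition probabilities. Here these steps are replaced by one observation: along a path in a tree, the numbers of forward and backward steps differ by at most the length of the path.

The ingredients are classical. Balance of flow across a cut is the reason that chains on trees are reversible (Kelly, 1979, Chapter 1). Feige, Raghavan, Peleg, and Upfal (1994) analyze noisy search with backtracking by counting correct and incorrect moves. Bounding long-run averages through a drift is also standard (Glynn and Zeevi, 2008). Our step is to restrict the count to a single path. This compares two visit counts directly, even when the correct move has probability below one half.

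We do not prove Theorem 1 of OS as printed, since it has counterexamples. Our Theorem 1 draws the same conclusion from the inequality that their proof sketch actually uses, made strict at one state. Our Theorem 2 adds weights to the count and recovers the general path criterion behind that sketch, so no case covered by their argument is lost. These remarks concern the 1999 text only, and not the hypotheses of the journal papers.

Section 2 sets out the method and the hypothesis. Section 3 gives the convergence proof, the counterexamples and the sampling bound, and Section 4 concludes.

## 2 OPTIMIZATION METHODOLOGY

The problem is

$$\min_{\theta\in\Theta}J(\theta),\qquad 2\le|\Theta|<\infty, \tag{1}$$

and its minimizer $\theta_{opt}$ is taken to be unique. A simulation run of length $t$ at $\theta$ returns a random estimate $L_t(\theta)$ of $J(\theta)$.

### 2.1 The Nested Partitions Method

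The method moves on a tree that is fixed in advance.

**Definition 1** *Split $\Theta$ into at least two nonempty* subregions, *and repeat on each piece until only singletons remain. The sets obtained, including $\Theta$, are the* valid regions. *They form a tree $\Sigma$, in which each subregion is joined to the* superregion *from which it was cut. The set of singletons is $\Sigma_0$, and $\sigma_{opt}=\{\theta_{opt}\}$.*

**Definition 2** *The* competitors *at $\sigma\in\Sigma$ are its subregions (or $\sigma$ itself, if it is a singleton), together with the* surrounding region *$\Theta\setminus\sigma$ if this is nonempty. The largest number of competitors at any region is denoted by $K$.*

The search starts at $\sigma(1)=\Theta$. In iteration $k$ it draws a sample $\mathcal D_\xi$ from each competitor $\xi$ at $\sigma(k)$, simulates the sampled points, and computes

$$\hat I(\xi)=\min_{\theta\in\mathcal D_\xi}L_t(\theta). \tag{2}$$

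The competitor with the smallest index is selected, with ties broken by a fixed, possibly randomized, rule. If it is the surrounding region, then $\sigma(k+1)$ is the superregion of $\sigma(k)$. Otherwise $\sigma(k+1)$ is the selected competitor. Every iteration uses fresh randomness, so given the past a move from $\sigma$ to $\eta$ has a fixed probability $P(\sigma,\eta)$.

**Definition 3** *Let $\mathcal N_k(\sigma)$ count the indices $i\le k$ with $\sigma(i)=\sigma$. The reported solution $\hat\sigma_{opt}(k)$ is any singleton with the largest count. The method* converges *if $\hat\sigma_{opt}(k)=\sigma_{opt}$ for all large $k$.*

### 2.2 An Ordinal Condition

Call a set *good* if it contains $\theta_{opt}$, and *bad* otherwise. The competitors at a region partition $\Theta$, so exactly one is good.

**Definition 4** *Selecting the good competitor is the* correct move. *Its probability at $\sigma$ is $p(\sigma)$, and $q=1-p(\sigma_{opt})$ is the probability of leaving the optimum.*

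At $\sigma\ne\sigma_{opt}$, the correct move is the first step of the tree path from $\sigma$ to $\sigma_{opt}$. At $\sigma_{opt}$, it is to stay.

Theorem 1 of OS asserts convergence with probability one whenever

$$P[\hat I(\sigma_g)\le\hat I(\sigma_b)]\ \ge\ P[\hat I(\sigma_g)\ge\hat I(\sigma_b)] \tag{3}$$

for all good $\sigma_g\in\Sigma$ and bad $\sigma_b\in\Sigma$. Their sketch applies (3) to surrounding regions as well, and identifies its two sides with transition probabilities. What it uses is therefore that no move is more likely than the correct one:

$$p(\sigma)\ge P(\sigma,\eta),\qquad\forall\sigma,\eta\in\Sigma. \tag{4}$$

At a region with two competitors and no ties, (4) is just (3) for that pair. With more competitors they differ, because a region must beat all its rivals at once to be selected.

We take (4) as the hypothesis. The likeliest of $n$ outcomes has probability at least $1/n$, and there are two competitors at a singleton. Thus (4) gives

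$$p(\sigma)\ge 1/K\quad(\sigma\in\Sigma),\qquad p(\eta)\ge 1/2\quad(\eta\in\Sigma_0). \tag{5}$$

In particular, $q\le1/2$.

## 3 CONVERGENCE ANALYSIS

The only limit theorem needed for convergence is the following standard strong law. We include its usual proof.

**Lemma 1** *Let $D_1,D_2,\ldots$ be uniformly bounded, and let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be $\sigma$-fields such that $D_i$ is $\mathcal F_{i+1}$-measurable. Then $S_k=\sum_{i\le k}(D_i-E[D_i\mid\mathcal F_i])=o(k)$ with probability one.*

*Proof:* The terms of $S_k$ have mean zero, are uncorrelated, and are bounded by some $c$. Hence $ES_k^2\le c^2k$, so $\sum_j(S_{j^2}/j^2)^2$ has finite mean and $S_{j^2}/j^2\to0$ with probability one. For $j^2\le k<(j+1)^2$ we have $|S_k-S_{j^2}|\le2cj$. ∎

Below, $\mathcal F_i$ is the history of the search up to its arrival at $\sigma(i)$.

### 3.1 Asymptotic Convergence

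**Theorem 1** *Assume (4). With probability one, every singleton $\eta\ne\sigma_{opt}$ satisfies*

$$\limsup_{k\to\infty}\frac{\mathcal N_k(\eta)}{\mathcal N_k(\sigma_{opt})}\le 2q\le1. \tag{6}$$

*In particular, if also $q<1/2$, the NP method converges with probability one.*

*Proof:* Fix any valid region $\eta\ne\sigma_{opt}$, and let $\eta=\eta_0,\eta_1,\ldots,\eta_m=\sigma_{opt}$ be its path to the optimum. Score the move from $\sigma(i)$ to $\sigma(i+1)$ by

$$D_i=\begin{cases}+1&\text{if it is }\eta_j\to\eta_{j+1}\text{ for some }j,\\-1&\text{if it is }\eta_{j+1}\to\eta_j\text{ for some }j,\\0&\text{otherwise.}\end{cases}$$

Successive crossings of an edge of a tree alternate in direction, so $|D_1+\cdots+D_k|\le m$.

The expected score $E[D_i\mid\mathcal F_i]$ depends on the current region $\sigma(i)$. It equals

- $p(\eta)$ at $\eta$;
- $p(\eta_j)-P(\eta_j,\eta_{j-1})$ at $\eta_j$, $0<j<m$, which is nonnegative by (4);
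- $-q$ at $\sigma_{opt}$;
- $0$ off the path.

Summing over $i\le k$ and applying Lemma 1, we get, with probability one,

$$p(\eta)\mathcal N_k(\eta)-q\,\mathcal N_k(\sigma_{opt})\ \le\ \sum_{i\le k}E[D_i\mid\mathcal F_i]\ =\ \sum_{i\le k}D_i+o(k)\ =\ o(k). \tag{7}$$

By (5) and (7), each count is at most $K\mathcal N_k(\sigma_{opt})+o(k)$. The counts add up to $k$, so $\liminf_k\mathcal N_k(\sigma_{opt})/k>0$. Now let $\eta$ be a singleton. Dividing (7) by $\mathcal N_k(\sigma_{opt})$ and using $p(\eta)\ge1/2$ gives (6). ∎

This completes the proof of the corrected theorem. It includes reducible cases, such as $q=0$.

The argument also applies when sample sizes and run lengths depend on the history, so that the search need not be a Markov chain. Suppose that (4) holds conditionally on $\mathcal F_i$, and that the conditional probability of leaving $\sigma_{opt}$ is at most a constant $q<1/2$. Replace $p(\eta)$ by the reciprocal of the number of competitors at $\eta$. The expected score is then at least $p(\eta)$ at $\eta$, at least $-q$ at $\sigma_{opt}$, and nonnegative elsewhere, which is all that (7) requires.

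For fixed transition probabilities, a weighted score gives the exact limit in (6), whether or not (4) holds. On the path above put $a_j=P(\eta_j,\eta_{j+1})$ and $b_j=P(\eta_j,\eta_{j-1})$, and let

$$A(\eta)=a_0\cdots a_{m-1},\qquad B(\eta)=b_1\cdots b_m.$$

These are the two $m$-step transition probabilities compared in the sketch of OS. For irreducible chains the next result is what their reversibility argument yields.

**Theorem 2** *Assume that $p(\sigma)>0$ for all $\sigma\neq\sigma_{opt}$. With probability one,*

$$\frac{\mathcal N_k(\eta)}{\mathcal N_k(\sigma_{opt})}\to\frac{B(\eta)}{A(\eta)},\qquad\forall\eta\in\Sigma\setminus\{\sigma_{opt}\}. \tag{8}$$

*Hence the method converges with probability one if $A(\eta)>B(\eta)$ for all singletons $\eta\ne\sigma_{opt}$, and with probability zero if $A(\eta)<B(\eta)$ for one of them.*

*Proof:* Score the crossings of the edge between $\eta_j$ and $\eta_{j+1}$ by $\pm w_j$ in place of $\pm1$, where

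$$w_j=(b_1\cdots b_j)(a_{j+1}\cdots a_{m-1})$$

and empty products equal one. The total score is still bounded. The expected score is $a_0w_0=A(\eta)$ at $\eta$, is $a_jw_j-b_jw_{j-1}=0$ inside the path, and is $-b_mw_{m-1}=-B(\eta)$ at $\sigma_{opt}$. Lemma 1 gives

$$A(\eta)\mathcal N_k(\eta)-B(\eta)\mathcal N_k(\sigma_{opt})=o(k).$$

Every $A(\eta)$ is positive and the counts add up to $k$, so again $\liminf_k\mathcal N_k(\sigma_{opt})/k>0$. Division yields (8). ∎

### 3.2 Ordinal Comparison

Theorem 1 departs from the printed statement by requiring $q<1/2$ and by using (4) in place of (3). Neither change can be omitted. In both examples below, $\Theta$ is split directly into singletons, one uniform point is drawn from each region, and all draws and runs are independent. We take $t=1$ and $J(\theta)=EL_1(\theta)$. Each example is realized by a regenerative process that is constant on independent cycles of length one.

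**Example 1** (Equality is not enough.) Let $\Theta=\{0,1\}$ and $L_1(0)=0$, and let $L_1(1)$ equal $-1$ or $3$ with equal probability. Then $\theta_{opt}=0$ and (3) holds with equality. Every possible move has probability $1/2$, so (4) holds too. Observed at the returns to $\Theta$, the difference $\mathcal N_k(\{0\})-\mathcal N_k(\{1\})$ is a nondegenerate symmetric random walk. With probability one it is negative infinitely often, and the method does not converge.

**Example 2** (Strict pairwise comparisons are not enough.) Let $\Theta=\{0,1,2\}$ and $L_1(0)=0$. Let $L_1(1)$ and $L_1(2)$ be normal with mean one, with the variance chosen so that each is negative with probability $0.48$. For every good set $G$ and nonempty bad set $H$, valid or not,

$$P[\hat I(G)<\hat I(H)]=\frac{0.52}{|G|}+\frac12\Big(1-\frac1{|G|}\Big)>\frac12 .$$

So (3) holds strictly, and $q=0.48<1/2$. However,

$$P(\Theta,\{0\})=0.52^2=0.2704,\qquad P(\Theta,\{1\})=\frac{1-0.2704}{2}=0.3648,$$

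and $P(\{1\},\Theta)=0.51$. Therefore

$$A(\{1\})=0.51\cdot0.2704\ <\ 0.48\cdot0.3648=B(\{1\}).$$

By (8), with probability one the reported solution is wrong for all large $k$.

The effect behind Example 2 is known. An alternative can win every pairwise comparison and yet be the least likely overall winner (Blyth, 1972), and noisier alternatives can be favored in a contest (Evans, Rivest, and Stark, 2014).

A pairwise hypothesis does suffice if its threshold reflects the number of competitors. Suppose that at every region, with $n$ competitors say, the good competitor $\sigma_g$ and each bad competitor $\sigma_b$ satisfy $P[\hat I(\sigma_g)\ge\hat I(\sigma_b)]<1/n$. Each incorrect move then has probability below $1/n$, so the correct move has probability above $1/n$. Thus (4) holds, $q<1/2$, and Theorem 1 applies.

### 3.3 Partitioning and Sampling

OS derive their sampling bound from a theorem of Dai (1996) on the exponential convergence of ordinal comparisons, and do not list moment conditions. We state such a condition and argue directly.

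**Assumption 1** *For each $\theta$, $L_t(\theta)=t^{-1}\int_0^tX_s\,ds$, where $X$ consists of independent, identically distributed cycles. The first cycle has length $\tau>0$, the variable $\tau+\int_0^\tau|X_s|\,ds$ has a finite exponential moment of some positive order, and $J(\theta)=E[\int_0^\tau X_s\,ds]/E\tau$.*

The estimate we need is a standard Chernoff bound.

**Lemma 2** *Under Assumption 1, for each $\delta>0$ there are $C,\alpha>0$ such that $P[|L_t(\theta)-J(\theta)|\ge\delta]\le Ce^{-\alpha t}$ for all $\theta\in\Theta$ and $t>0$.*

*Proof:* As $\Theta$ is finite, we may fix $\theta$. Put $V_s=X_s-J(\theta)-\delta/2$, and let $W_i$ and $Z_i$ be the integrals of $V$ and $|V|$ over cycle $i$. We have $EW_1<0$ and $|W_1|\le Z_1$, and $Z_1$ has a finite exponential moment. So for some small $\lambda>0$, both $\rho=Ee^{\lambda W_1}<1$ and $Ee^{\lambda Z_1}<\infty$.

If $t$ lies in cycle $n+1$, then $\int_0^tV_s\,ds\le W_1+\cdots+W_n+Z_{n+1}$. Summing over the possible $n$,

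$$E\exp\Big(\lambda\int_0^tV_s\,ds\Big)\le\sum_{n\ge0}\rho^nEe^{\lambda Z_1}=C_0<\infty .$$

The event $L_t(\theta)\ge J(\theta)+\delta$ says that this integral is at least $\delta t/2$. By Markov's inequality its probability is at most $C_0e^{-\lambda\delta t/2}$. The same argument for $-X$ bounds the other tail. ∎

Following OS, for a good set $\sigma_g$ let $\Psi(\sigma_g)$ consist of its points that are strictly better than every point outside it. The overlap is $r=1-|\Psi(\sigma_g)|/|\sigma_g|$. Note that $\theta_{opt}\in\Psi(\sigma_g)$.

**Theorem 3** *Let Assumption 1 hold. Compare a good set $\sigma_g$ with one or more sets $\sigma_b$ disjoint from it, using sample sizes that do not depend on $t$. If $n\ge1$ independent uniform points are drawn from $\sigma_g$, then for some $C,\alpha>0$ and all $t>0$,*

$$P[\hat I(\sigma_g)<\hat I(\sigma_b)\text{ for all these }\sigma_b]\ \ge\ 1-r^n-Ce^{-\alpha t}. \tag{9}$$

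*In particular, this probability is at least $\frac12-Ce^{-\alpha t}$ if $r=0$ or $n\ge\log(1/2)/\log r$.*

*Proof:* Let $2\delta$ be the smallest positive difference between values of $J$. With probability $1-r^n$, the sample contains a point $\theta\in\Psi(\sigma_g)$. By Lemma 2 and a union bound, all runs have error below $\delta$, except with probability at most $Ce^{-\alpha t}$. When both events occur, every sampled $\phi\notin\sigma_g$ satisfies

$$\hat I(\sigma_g)\le L_t(\theta)<J(\theta)+\delta\le J(\phi)-\delta<L_t(\phi).$$

This proves (9). The final condition gives $r^n\le1/2$. ∎

Regions compared by the method are disjoint, so the last assertion contains Theorem 5 of OS under Assumption 1.

Some condition on the tails is necessary. Take $\sigma_g=\{0,2\}$, $\sigma_b=\{1\}$, $J(\theta)=\theta$ and $n=1$, so that $r=1/2$. Let points $1$ and $2$ be observed without noise. For integer $t$, let $L_t(0)$ average $t$ independent copies of a mean-zero variable $Y\ge-1$ with a polynomial tail. The probability in (9) is then at most $\frac12-\frac12P[Y>2t]$, which violates the exponential bound.

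Finally, long enough runs give convergence with no ordinal hypothesis.

**Corollary 1** *Let Assumption 1 hold, and draw a fixed positive number of independent uniform points from each competitor. There is a $t_0$ such that, for every fixed $t\ge t_0$, the NP method converges with probability one.*

*Proof:* Every good set has $r\le1-1/|\Theta|$, and $\sigma_{opt}$ has $r=0$. Applying (9) at the finitely many regions gives $p(\sigma)\ge1/|\Theta|-Ce^{-\alpha t}$ and $q\le Ce^{-\alpha t}$. As $t\to\infty$, each $A(\eta)$ therefore stays bounded away from zero, while $B(\eta)\le q\to0$. Apply Theorem 2. ∎

## 4 CONCLUSIONS

The pairwise condition printed by OS does not ensure convergence of the NP method, even when it is strict. Convergence does hold when the correct move is a likeliest move in every region and the optimum is retained with probability above one half. The proof needs only a bounded step count and a second-moment strong law, and a weighted count gives the general path criterion. For uniform sampling and cycles with an exponential moment, the sampling bound follows from one Chernoff estimate and holds against all competitors at once.
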